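# Ranking Without Sorting: Tight Communication Bounds for Distributed Weighted Sampling with Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted sampling without replacement from $n$ items with weights in $[1,U]$ that stay on $p$ processors with shared randomness. We show that an entire weighted random permutation can be drawn exactly with one prefix sum on, with high probability, $O(\log U\log^2 n)$ bits. Every processor then knows the positions of its own items. For $p,\log U\le n^{1/10}$, this volume is optimal regardless of the number of rounds. The method also maintains an ordered weighted sample over a sliding window of mini-batches, with one collective operation of polylogarithmic size per batch.

For unordered samples, interaction helps. For polynomial $U$, worst-case sample size, error at most $1/3$ and unrestricted local computation, the optimal message length with a constant number $r$ of tree-based collective operations is $\Theta\big((\log n)^{1+2/(2^r-1)}\big)$ bits.

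## 1 Introduction

The usual way to sample weighted items without replacement is to give each item an exponentially distributed key. The $k$ smallest keys identify a sample, and sorting all keys gives a weighted random permutation. On a distributed machine, sampling thereby inherits the cost of selection, and permuting inherits the cost of sorting.

Hübschle-Schneider and Sanders [1] use this reduction to sample from streams that arrive in mini-batches at $p$ processing elements (PEs). The sample stays where it arrived, and all communication goes into one selection per batch. They ask for a cheaper selection step and for an extension to sliding windows.

We show that selection and sorting can both be avoided. Each item privately draws a small discrete *type*, given which its key no longer depends on its weight. The keys themselves can then be read from shared randomness. Once the PEs have counted the items of each type, all of them know all keys.

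### 1.1 Problem Definition

There are at most $n$ items, with real weights in $[1,U]$. The bounds $n$ and $U\ge2$ are known, and $2\le p\le n$. Weights and placement are arbitrary but independent of the algorithm's randomness.

A *weighted permutation* repeatedly picks one of the remaining items with probability proportional to its weight. Its first $k$ items, or all items if there are fewer, form the *sample*. In the *unordered* problem, each PE must learn which of its items are sampled. In the *ordered* problem, it must also learn their positions. Taking $k=n$ gives the whole permutation.

The *error* of an algorithm is the largest total variation distance, over all inputs, between its joint output and the correct distribution. An algorithm with error zero is *exact*.

### 1.2 Results

All algorithms use shared randomness, and the lower bounds below allow it.

* **Permutations.** One prefix sum on $O(\log U\log^2n)$ bits, with high probability, yields an exact permutation (Theorem 2). For $p,\log U\le n^{1/10}$, there are inputs on which every PE must send that much, even with error $1/3$ and arbitrarily many rounds (Theorem 7).
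* **Sliding windows.** An exact ordered sample of a window of whole batches can be maintained with one collective operation on $O(\log(nU)\log n)$ words per batch, with high probability. The local overhead is polylogarithmic (Theorem 5). Under our assumptions, this answers both questions of [1].
* **Unordered samples.** For polynomial $U$, worst-case $k$, error at most $1/3$ and unrestricted local computation, we determine the optimal message length for every constant number of tree-based collective operations (Theorem 8). For one, two and three operations it is $\Theta(\log^3n)$, $\Theta(\log^{5/3}n)$ and $\Theta(\log^{9/7}n)$ bits. No constant number of them suffices with $O(\log n)$-bit messages.

## 2 Related Work

**Weighted Sampling.** Weighted reservoir sampling by random keys is due to Efraimidis and Spirakis [3]. The distributed algorithm of [1] has latency $O(\log^2(kp))$ per batch on general inputs. Its lower-latency variants need randomly placed items, a flexible sample size, or volume polynomial in $k$ or $p$. It does not compute positions, but it needs no bound on the weights.

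Hübschle-Schneider and Sanders [2] group weights by powers of two, as we do in Theorem 2, and compute weighted permutations by sorting $n$ integer keys. We know of no earlier permutation algorithm with polylogarithmic communication. Jayaram et al. [5] give message-optimal bounds when a coordinator must hold the sample.

**Uniform Sampling and Windows.** Sanders et al. [4] use shared hypergeometric variates to sample uniformly with little or no communication. Our rule for discarding items from a window adapts the priority rule of Babcock et al. [6] and the levels of Cormode et al. [7]. Tangwongsan and Tirthapura [8] treat unweighted windows in shared memory.

**Information in Unordered Samples.** Work on noisy permutation channels [9, 10, 11] shows that an unordered collection of noisy values carries little information about its inputs. For one sender, Harsha et al. [12] turn information bounds into short messages using shared randomness. Our construction is an explicit counterpart for exponential keys whose messages can be added across PEs.

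**Techniques.** We use uniformization [13], wavelet trees [14] and implicit random objects [15]. Lemma 9 follows the classical coding of analytic functions by rounded Taylor coefficients [18]. Section 6.2 follows the outline of pointer-chasing lower bounds [16]. Assadi et al. [17] prove round lower bounds for intersecting piecewise linear curves. Our curves are sums of exponentials and require a different construction.

## 3 Preliminaries

We write $\log$ for the binary logarithm, put $L=\lceil\log n\rceil$, and assume that $n$ is sufficiently large. *With high probability* (whp) means with probability $1-n^{-c}$ for any chosen constant $c$.

**Machine Model.** As in [1], a message of $\ell$ words takes time $\alpha+\beta\ell$, with $\beta\ge1$. Transmitted words have $O(\log n)$ bits. Locally, we charge unit time for real arithmetic, elementary functions, and uniform, Poisson, binomial or hypergeometric variates.

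In lower bounds, messages are self-delimiting, addresses are counted, and timing carries no information. Thus, once the randomness and the inputs of the other PEs are fixed, their outputs are determined by the bit string that a given PE sends.

**Collective Communication.** A prefix sum on vectors of $\ell$ words, which for us also returns the total to every PE, takes time $O(\beta\ell+\alpha\log p)$ [19].

To count operations, we place the PEs at the leaves of a fixed balanced binary tree. A *sweep* passes one message up each edge and then one message down each edge. Inner nodes have no input of their own, but may keep state and compute arbitrary functions. Prefix sums, all-reductions and broadcasts are sweeps.

**Shared Randomness.** All PEs have random access to a common family of independent variates. An implementation would substitute a seeded hash function, as in [4].

The ordered problem needs this assumption. Suppose two PEs hold $n/2$ unit weights each and have only private coins. Their outputs are independent given the transcript, and each output determines how their items interleave. For an exact algorithm, the transcript therefore determines the interleaving, which has entropy $n-O(\log n)$.

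### 3.1 Exponential Clocks

Give each item of weight $w$ an independent Poisson process of rate $w$, its *clock*. The time of the first ring is its *key*. By memorylessness, ordering the items by key gives a weighted permutation.

For a fixed set of items, let $N(t)$ count the keys that are at most $t$. With probability $1-o(1)$,

$$|N(t)-\mathbf E N(t)|\le n^{0.6}\quad\text{for all }t. \tag{1}$$

This follows from Hoeffding's inequality at the times where $\mathbf EN(t)$ is an integer, together with monotonicity.

## 4 Ordered Sampling

Section 4.1 makes the keys public, Section 4.2 gives fast access to them, and Section 4.3 applies both to streams.

### 4.1 Making the Keys Public

A *typing* lets each item privately draw a type $\tau$ with probabilities that depend on its weight $w$. Each type has a distribution $D_\tau$ that does not depend on $w$. We require that drawing $\tau$ and then a value from $D_\tau$ gives an exponential variate of rate $w$.

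The shared randomness defines a *key table* of independent entries $K_{\tau,m}\sim D_\tau$, for $m\in1..n$. Number the items of each type consecutively by batch, then PE, then local index. The $m$-th item of type $\tau$ receives the key $K_{\tau,m}$.

**Lemma 1.** *These keys are independent exponential variates with the correct rates.*

*Proof.* Condition on all types. Different items read different table entries, so their keys are independent with distributions $D_\tau$. Now average over the independent types. ∎

**Theorem 2.** *An exact weighted permutation can be drawn with one prefix sum, in which every PE sends and receives $O(\log U\log^2n)$ bits whp.*

*Proof.* Let $c=\lceil\log w\rceil$. A clock of rate $w$ arises from a clock of rate $2^c$ by accepting each ring with probability $w/2^c>1/2$. Let $g$ be the index of the first accepted ring. Given $(c,g)$, the key is a sum of $g$ exponential variates of rate $2^c$, so $(c,g)$ is a typing.

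Whp all items have $g=O(\log n)$, and a histogram of types has $O(\log U\log n)$ counters. A prefix sum of the local histograms tells each PE which table entries are used and which belong to its own items. It can then rank its keys without further communication. ∎

Here and below, histograms are extended as needed if unusually large types occur, so exactness is never affected.

### 4.2 Accessing the Key Table

Write $K_{\tau,m}$ as the quantile function of $D_\tau$ applied to a uniform variate $Y_{\tau,m}$.

**Lemma 3.** *The table can be defined so that whp, for all types that occur, any PE can compute $Y_{\tau,m}$ or $|\{m'\le m:Y_{\tau,m'}\le y\}|$ in time $O(\log^2n)$, without storing the table.*

*Proof.* For each type, use a binary tree whose root holds the list $1..n$. A node with at least two entries gives each a fair bit and sends it to the corresponding child, preserving order. A node with one entry draws a uniform variate. The path of entry $m$, followed by the digits of this variate, is the binary expansion of $Y_{\tau,m}$. These values are independent and uniform. Two entries agree on $x$ bits with probability $2^{-x}$, so the depth is $O(\log n)$ whp.

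The bits at a node are generated implicitly. Their sum is a binomial variate, which is split recursively between halves of the list by hypergeometric variates. Each variate is addressed by its type, node and sublist. The number of ones in a prefix thus takes time $O(\log n)$.

A prefix of a node's list maps to a prefix in each child. Both queries therefore follow one path down the tree, with $O(1)$ prefix counts per node. ∎

### 4.3 Reservoir Sampling from a Sliding Window

The *window* consists of the most recent batches, including the current one. Its start moves only forward and is known when the current batch arrives.

To discard items early, we use types that reveal the magnitude of a key. Let $h_0=1/(8nU)$. Define *levels* $I_0=(0,h_0]$ and $I_\ell=(2^{\ell-1}h_0,2^\ell h_0]$ for $\ell\ge1$. An item has type $(\ell,g)$ if its clock first rings in $I_\ell$ and rings there exactly $g$ times.

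**Lemma 4.** *This is a typing, and a type can be drawn in constant time. Whp all items have $\ell=O(\log(nU))$ and $g=O(\log n)$.*

*Proof.* Given the type, the key is the minimum of $g$ independent uniform points in $I_\ell$, whatever the weight.

To draw the type, draw a provisional first ring $x$ and let $t$ be the right end of its level. Then $g-1$ is Poisson with mean $w(t-x)\le wx+1$. Since $wx$ is a unit exponential,

$$\mathbf E(3/2)^{g-1}\le\mathbf Ee^{(wx+1)/2}=2\sqrt e .$$

Markov's inequality bounds $g$, and $\mathbf P[x>s]\le e^{-s}$ bounds $\ell$. ∎

Every PE keeps the global number $C_\tau$ of items of each type seen so far. Let $C_{<\ell}$ be the total over all levels below $\ell$. An item of level $\ell$ is *stamped* with the value of $C_{<\ell}$ before its batch. It is *dominated* once $C_{<\ell}$ exceeds its stamp by at least $k$. Stored items are kept in a search tree ordered by key and in one queue per level.

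**Algorithm 1** (processing one batch).

1. Delete stored items that have left the window. Draw types for the new items and stamp them.
2. Perform one prefix sum on two concatenated histograms: the new items, and all items currently held, whether stored or new. Let $H$ be the total of the second.
3. Number the new items and update $C$.
4. Drop all dominated items. Look up the keys of the remaining new items and store them.
5. Let $\ell^*$ be the lowest level such that $H$ counts at least $k$ items of level at most $\ell^*$. For each type $\tau$ of level at most $\ell^*$, consider the table entries $C_\tau-H_\tau+1,\dots,C_\tau$. Bisect $I_{\ell^*}$ to find a threshold $T$ such that exactly $k$ of these entries are at most $T$. If $\ell^*$ does not exist, set $T=\infty$.

The sample consists of the stored items with keys at most $T$.

**Theorem 5.** *After each batch, Algorithm 1 holds an exact ordered sample of the window. Charging deletions to insertions, a batch takes time*

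$$O\big(b+b^*\log^2n+\log^4n+\beta\log(nU)\log n+\alpha\log p\big)$$

*whp. Here $b$ and $b^*\le b$ are the largest numbers of items that a PE receives and inserts, respectively. The position of a sampled item can be found locally in time $O(\log^3n)$ whp. All PEs together store $O(k\log(nU))$ items in expectation.*

*Proof.* Suppose the window has at least $k$ items, and let $\ell^\circ$ be the level of its $k$-th smallest key. A dominated window item has $k$ items of lower level in its own or later batches. These are in the window too, so its level exceeds $\ell^\circ$.

Hence all window items of level at most $\ell^\circ$ are held, and $\ell^*=\ell^\circ$. Within each such type they are the most recently numbered items, so step 5 uses precisely their keys. If the window has fewer than $k$ items, none of them is dominated. In both cases, Lemma 1 gives exactness.

To count the window's keys up to a value in a level $\ell\le\ell^*$, add the counters of lower levels to $O(\log n)$ queries of Lemma 3. With the level totals precomputed, this takes time $O(\log^3n)$, and it also gives positions. Given the types, keys in $I_\ell$ have density $O(\log n/|I_\ell|)$. Whp any two are at least $|I_\ell|n^{-O(1)}$ apart, so bisection takes $O(\log n)$ steps. Expired and dominated items form a prefix of each queue. The other terms follow from Lemmas 3 and 4.

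For the space bound, fix $\ell\ge1$ and list the items from newest to oldest. Let $A_i$ be the event that fewer than $k$ predecessors of item $i$ in this list have level below $\ell$. If item $i$ is stored at level $\ell$, then $A_i$ holds. This event is independent of the item's own level $\ell_i$. With $a=2^{\ell-1}h_0$,

$$\mathbf P[\ell_i=\ell]=e^{-w_ia}(1-e^{-w_ia})\le\mathbf P[\ell_i<\ell].$$

The expected number stored at level $\ell$ is therefore at most $\sum_i\mathbf P[A_i,\ \ell_i<\ell]\le k$. Level 0 and the levels beyond time $\ln n$ receive $O(1)$ items in expectation. There are $O(\log(nU))$ other levels. ∎

For ordinary reservoir sampling, the window never moves. We can then use $C$ in place of $H$, set all stamps to zero, and keep only the $k$ sampled items. If the window is specified by a number of items, a preceding one-word all-reduction tells the PEs which batches have expired.

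## 5 A Lower Bound for Ordered Sampling

Positions reveal how many keys of another PE precede a given time. The expectation of this count is a sum of exponentials. We first show that such sums have many well-conditioned degrees of freedom.

For integers $m,u\ge1$, put $d=mu$ and $z_a=1/4+a/(4m)$. Define

$$W=\{j32^\ell:m\le j<2m,\ 0\le\ell<u\},\qquad Y=\{32^{-\ell}\ln(1/z_a):1\le a\le m,\ 0\le\ell<u\}.$$

**Lemma 6.** *If $c$ is uniform in $[0,1]^W$, then $\big(\sum_{w}c_we^{-wy}\big)_{y\in Y}$ has density at most $2^{10md}$.*

*Proof.* It suffices to show $|\det(e^{-wy})|\ge2^{-10md}$. Block $(\ell,\ell')$ of this matrix has entries $z_a^{\,j32^{\ell'-\ell}}$. Every diagonal block equals $V=(z_a^j)_{a,j}$.

The entries of $V^{-1}$ are coefficients of Lagrange polynomials, multiplied by $z_a^{-m}\le4^m$. The numerators of these polynomials have coefficients of magnitude at most $2^m$. Their denominators have magnitude

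$$\frac{(a-1)!\,(m-a)!}{(4m)^{m-1}}\ge\frac{(m-1)!}{(8m)^{m-1}}\ge(8e)^{-m}.$$

Thus $\|V^{-1}\|_2\le m(64e)^m\le2^{9m}$.

Multiply block $(\ell,\ell')$ by $2^{16m(\ell'-\ell)}$, which preserves the determinant. Since $z_a\le1/2$ and $32^x\ge32x$ for $x\ge1$, the entries of each off-diagonal block are now at most $2^{-16m|\ell-\ell'|}$. The off-diagonal part has row and column sums, and hence spectral norm, at most $4m2^{-16m}\le2^{-13m}$. Every singular value is therefore at least $2^{-9m}-2^{-13m}\ge2^{-10m}$. ∎

**Theorem 7.** *Let $2\le p\le n^{1/10}$ and $1\le\log U\le n^{1/10}$. There is an input distribution on which, for every weighted permutation algorithm with error at most $1/3$, each PE sends $\Omega(\log U\log^2n)$ bits in expectation.*

*Proof.* Take $m=\lfloor(\log n)/200\rfloor$ and $u=1+\lfloor\log_{32}(U/2)\rfloor$. The weights in $W$ have ratio at most $U$. Rescaling them into $[1,U]$ does not affect the permutation, so we work with $W$.

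Let $M=\lfloor n/(2pd)\rfloor\ge n^{0.8}/L$. PE $j$ receives $M+\lfloor Mc_{j,w}\rfloor$ items of each weight $w\in W$, where the $c_{j,w}$ are independent and uniform in $[0,1]$.

Fix $j$. Let $E_j(t)$ and $E(t)$ be the expected numbers of keys up to $t$ at PE $j$ and at all other PEs, given the input. Then $0\le E_j'\le2E'$.

For $y\in Y$, consider the $\lceil E(y)\rceil$-th item of the other PEs in an exact permutation, and let $t$ be its key. Its position reveals the number of keys of PE $j$ below $t$. If (1) holds for both sets, then $|E(t)-E(y)|\le n^{0.6}+1$, so this number is within $3n^{0.6}+2$ of $E_j(y)$. If PE $j$ has $n_j$ items, then

$$E_j(y)=n_j-M\sum_we^{-wy}-M\sum_wc_{j,w}e^{-wy}\pm d .$$

Given $n_j$, the inputs and outputs of the other PEs therefore confine each of the $d$ sums $\sum_wc_{j,w}e^{-wy}$ to an interval of length $n^{-0.1}$. For an algorithm with error at most $1/3$, all these intervals are correct with probability at least $2/3-o(1)$.

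Fix the randomness and the other inputs, and let $\Delta=d(\log n)/25$. There are at most $n2^{\Delta+1}$ choices for $n_j$ and a string of at most $\Delta$ bits. By Lemma 6, the probability that PE $j$ sends such a string and all intervals are correct is at most

$$n2^{\Delta+1}\,n^{-0.1d}\,2^{10md}\le2n^{1-d/100}=o(1).$$

So PE $j$ sends more than $\Delta=\Theta(\log U\log^2n)$ bits with probability at least $2/3-o(1)$. ∎

Apply this to a first batch of at most $k$ items. It shows that the worst-case volume per batch in Theorem 5 is optimal when $k$ and $U$ are $n^{\Theta(1)}$ and $p\le k^{1/10}$.

## 6 Unordered Sampling

Without positions, only keys near the threshold matter, and several sweeps can be used to locate it. In this section, $U=n^\kappa$ for a constant $\kappa>0$. Hidden constants depend only on $\kappa$. For $r\ge1$, put

$$q=L^{1/(2^r-1)},\qquad B=Lq^2 .$$

**Theorem 8.** *Let $U=n^\kappa$ and $2\le p\le n$. Suppose $q\ge\log^2L$, which holds for every constant $r$.*

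*(a) For every $k$, there is an exact unordered sampler that, with probability $1-o(1)$, ends within $r$ sweeps and uses messages of $O(B)$ bits. Its local computation is not restricted.*

*(b) For $k=2\lfloor n/4\rfloor$, every unordered sampler with $r$ sweeps and error at most $1/3$ needs messages of $\Omega(B/r)$ bits.*

Aborting the exceptional runs in (a) causes error $o(1)$, so the bounds match for constant $r$. Both proofs use the numbers $s_i=B/q^{2^{r-i+1}}$, which measure how many bits of the threshold are known after $i$ sweeps. They satisfy

$$s_1=q,\qquad s_r=L,\qquad s_i^2=Bs_{i-1},\qquad s_i/s_{i-1}\ge q^2 .$$

### 6.1 The Algorithm

Theorem 2 covers $r=1$, so let $r\ge2$. We may assume there are at least $k$ items, since the first sweep will count them. For a nonempty multiset $X$ of at most $n$ weights, define

$$F_X(t)=\sum_{w\in X}\Big(1-e^{-wt}+\frac t{nL}\Big),\qquad f_X=F_X' .$$

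We omit the subscript for the whole input. For $0\le t\le2L$, we have $|\mathbf EN(t)-F(t)|\le2$ and $\operatorname{Var}N(t)\le tf(t)$. The solution $t^*$ of $F(t^*)=k$ lies in $[4h_0,L]$.

The function $f_X$ is decreasing and log-convex. The linear term ensures $f_X(0)/f_X(t)\le2^{O(L)}$ for all $t\ge0$. Hence

$$f_X((1-1/L)t)\le f_X(0)^{1/L}f_X(t)^{1-1/L}=O(f_X(t)). \tag{2}$$

Expand $F_X(t)-F_X(t-h)=\sum_{g\ge1}c_g(t)h^g$. All coefficients are nonnegative, so for every $R>0$,

$$c_g(t)R^g\le Rf_X(t-R). \tag{3}$$

Moreover, $c_g(t)h^g\ge\sum_we^{-wt}(wh)^g/g!$. The right side is the expected number of clocks that first ring in $(t-h,t]$ and ring there exactly $g$ times.

Cover $[0,L]$ by *pieces* $[a_j,a_{j+1}]$ of length $h_j$, starting from $a_0=0$ and $h_0=1/(8nU)$. Set $h_{j+1}=2h_j$ if $f_X(a_j)\le2f_X(a_{j+1})$, and $h_{j+1}=h_j$ otherwise. Each step doubles the length or halves $f_X$, so there are $O(L)$ pieces.

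By induction and log-convexity, $f_X$ falls by a factor of at most 4 on each piece. The same holds on $[-h_0,0]$. For $(t-h,t]$ within a piece, (3) with $R=3h/2$ gives

$$c_g(t)h^g\le24\,hf_X(t)(2/3)^g. \tag{4}$$

Call $X'$ *$\delta$-close* to $X$ if $|X'|=|X|$ and, on $[h_0,L]$, both $|F_X-F_{X'}|\le\delta tf_X$ and $|f_X-f_{X'}|\le\delta f_X$.

**Lemma 9.** *For $s\ge\log L$, multisets have descriptions of $O(Ls^2)$ bits such that any two with the same description are $2^{-s}$-close.*

*Proof.* Record $|X|$ and the pieces. For each piece, record the power of two $\lambda_j$ with $\lambda_j\le h_jf_X(a_{j+1})<2\lambda_j$. Also record $F_X(a_{j+1})$ and the terms $c_g(a_{j+1})h_j^g$ for $g\le4s$, rounded to multiples of $2^{-2s}\lambda_j$.

Each term takes $O(s)$ bits by (4). So does $F_X(a_{j+1})$, because it differs from the preceding recorded value by $O(\lambda_j)$.

By (4), two multisets with the same description differ on piece $j$ by $O(s^22^{-2s}\lambda_j)$, both in $F$ and in $h_jf$. Finally, $\lambda_j\le h_jf_X(t)$ and $h_j\le a_j+h_0\le2t$ for $t\ge h_0$ in this piece. ∎

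*Proof of Theorem 8(a).*

**First sweep.** Each PE sends its description with $s=3q$. An inner node replaces its children's descriptions by fixed multisets that have them, and describes the union. Closeness is preserved by unions. After the root's broadcast, all PEs therefore know a multiset that is $\delta$-close to the input, where $\delta\le(1+2^{-3q})^{L+1}-1\le2^{-2q}$. Denote its functions by $\tilde F$ and $\tilde f$.

Let $\tilde F(t_1)=k$ and $v=t_1\tilde f(t_1)$, so that $2^{-O(L)}\le v\le O(n)$. By (2), $tf(t)=\Theta(v)$ whenever $t=(1\pm O(1/L))t_1$. Since $|F(t_1)-k|=O(2^{-2q}v)$, we get $|t^*-t_1|\le2^{-s_1}t_1$. For such $t$, (3) with $R=t/L$ gives

$$c_g(t)(\varepsilon t)^g=O\big(v(L\varepsilon)^g\big). \tag{5}$$

**Sweeps $i=2,\dots,r-1$.** Suppose $|t^*-t_{i-1}|\le\varepsilon t_{i-1}$ for $\varepsilon=2^{-s_{i-1}}$. Since $L\varepsilon\le\sqrt\varepsilon$, by (5) the Taylor polynomial of degree $\lceil4s_i/s_{i-1}\rceil$ at $t_{i-1}$ approximates $F$ on this interval within $O(v2^{-2s_i})$.

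The PEs sum its constant term in fixed point with $O(L)$ bits. They sum the nonnegative terms $c_g(t_{i-1})(\varepsilon t_{i-1})^g$ in floating point with $\lceil3s_i\rceil$-bit mantissas. Contributions below $2^{-CL}$, for a large constant $C$, are dropped, so exponents need $O(\log L)$ bits. The relative rounding error over the tree is $O(L2^{-3s_i})$, which preserves the approximation. Messages have $O(L+s_i^2/s_{i-1})=O(B)$ bits.

Let $t_i$ be a point of the interval where the polynomial is closest to $k$. Then $|F(t_i)-k|=O(v2^{-2s_i})$, so $|t^*-t_i|\le2^{-s_i}t_i$.

**Last sweep.** The PEs choose a range $(t^-,t^+]$, divided into intervals as specified below. Only now do they run the clocks. An item whose first ring is outside the range keeps it as its key. Any other item gets as its type the interval of its first ring and the number of rings there, and reads its key from the table. As in Lemma 1, the keys are exact.

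One prefix sum computes the type histogram and $N(t^-)$. If $N(t^-)<k\le N(t^+)$, every PE can compute the $k$-th smallest key. Otherwise, the PEs finish with any exact selection algorithm. It remains to choose the range.

*Case $v\ge2^q$.* Put $\varepsilon=\max(2^{-s_{r-1}},v^{-1/4})$ and use the single interval with endpoints $t^\pm=(1\pm2\varepsilon)t_{r-1}$. At both endpoints, $|F-k|=\Omega(v^{3/4})$ and the variance is $O(v)$. By Chebyshev's inequality, the range contains the $k$-th key with probability $1-o(1)$.

By (5), counter $g$ has expectation $O(v\varepsilon^{g/2})$. With probability $1-o(1)$, all counters are at most $v$ and those with $g>4\log v/\log(1/\varepsilon)$ vanish. The message length is

$$O\big(L+\log^2v/\log(1/\varepsilon)\big)=O(L+L^2/s_{r-1})=O(B).$$

*Case $v<2^q$.* Let $\tilde F(t^\pm)=k\pm2^q$. Where there is no solution in $[h_0,L]$, take $t^-=0$ or $t^+=L$.

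By (2), $t\tilde f(t)=O(v+L|\tilde F(t)-k|)$. Indeed, either $|t-t_1|\le t/L$, or we can integrate $\tilde f$ over a length $t/L$ from $t$ towards $t_1$. At a solution $t^\pm$, the variance is thus $O(L2^q)$ and $F(t^\pm)=k\pm2^q+O(1)$. Also, all keys lie in $(0,L]$ with probability $1-o(1)$. In every case, $F(t^+)-F(t^-)=O(2^q)$, and the range contains the $k$-th key with probability $1-o(1)$.

Divide the range along the $O(L)$ pieces of $\tilde f$. Since $f=\Theta(\tilde f)$ on $[-h_0,L]$, inequality (4) holds for the true input on these intervals, with a larger constant. So counter $g$ of each interval has expectation $O(2^q(2/3)^g)$. With probability $1-o(1)$, all counters are at most $2^{2q}$ and those with $g>4q$ vanish. They take $O(Lq^2)=O(B)$ bits. ∎

### 6.2 The Lower Bound

The hard input consists of successively smaller perturbations, held alternately by two players. The effect of each on the threshold depends on where the previous one moved it.

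*Proof of Theorem 8(b).* Give all items to two PEs on opposite sides of the root, called Alice and Bob. They can simulate a sweep by exchanging the two messages that enter the root.

We rearrange these $r$ exchanges into alternating messages $\Pi_1,\dots,\Pi_r$, starting with Alice. For $i\ge2$, message $\Pi_i$ contains its sender's messages from sweeps $i-1$ and $i$. The recipient of $\Pi_r$ can compute its output.

If the claim fails, there are at most $2^\Delta$ transcripts, where $\Delta=\gamma B$ for a constant $\gamma>0$ as small as we wish.

**The input.** Take $W$ and $Y$ from Section 5 with $m=\lfloor q/1410\rfloor$ and $u=\lfloor\min(\kappa,1)L/10\rfloor$. Let

$$W^+=\{j32^\ell:1\le j\le L,\ 0\le\ell<u\}\supseteq W,\qquad |W^+|\le L^2 .$$

Independently draw $Z_0$ uniformly from $Y$ and $Z_1,\dots,Z_r$ uniformly from $[0,1]^{W^+}$. Alice owns the odd indices and Bob the even ones. With $\mu_i=2^{-s_i/10}$, define

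$$P_i(x)=\sum_{w\in W^+}Z_{i,w}e^{-we^x},\qquad G_0(x)=2\sum_{w\in W^+}e^{-we^x},\qquad G_i=G_{i-1}+\mu_iP_i .$$

Put $x_0=\ln Z_0$, and define $x_i$ by $G_i(x_i)=G_0(x_0)$.

Everywhere, $|P_i|,|P_i'|\le L^2$ and $|G_i'|\le3L^2$. Let $\ell$ be the block of $Z_0$, and put $z(x)=\exp(-32^\ell e^x)$. For $|x-x_0|\le0.1$, we have $z\in[1/5,3/5]$ and $|z'|\ge0.3$, so $G_i'\le-1/2$. It follows that $|x_i-x_{i-1}|\le2L^2\mu_i$ and $x_i=x_0+o(1)$.

Let $M=\lfloor n/(100L^2)\rfloor$. Each player has $\lfloor M(1+\sum_i\mu_iZ_{i,w})\rfloor$ items of each weight $w\in W^+$, where the sum is over its own indices $i\ge1$. Using items of weight $L^232^u\le U$, Alice pads her input to $k/2$ items, and Bob pads his to $k/2+\lfloor MG_0(x_0)\rfloor$ items.

Exactly $\lfloor MG_r(x_r)\rfloor$ items are then unsampled. For $|x-x_0|\le0.1$, the expected number of keys above $e^x$ is $MG_r(x)\pm O(L^2)$, as the padding contributes $o(1)$. If (1) holds for both players, the logarithm of the $k$-th key is within $n^{-1/3}$ of $x_r$.

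Each player's own expected count has slope at most $-0.3M$ there. Given $x_0$, its input and its number of unsampled items thus determine $x_r$ within $2n^{-1/3}$. We fix the algorithm's randomness so that the last recipient succeeds in this with probability at least $2/3-o(1)$.

**The invariant.** Divide the line into *$i$-cells* of length $\mu_i^2$, and let

$$\mathcal H_i=(Z_0,\dots,Z_{i-1},\Pi_1,\dots,\Pi_i).$$

Let $\varepsilon_i$ be the largest probability that $x_i$ lies in a list of $L^2$ $i$-cells chosen as a function of $\mathcal H_i$. The last recipient's input and output are determined by $\mathcal H_r$, and $2n^{-1/3}<\mu_r^2$. Hence $\varepsilon_r\ge2/3-o(1)$. We will show that $\varepsilon_r\le1/10+o(1)$.

We have $\mu_iP_i(x_i)=G_0(x_0)-G_{i-1}(x_i)$ and $|P_i(x_i)-P_i(x_{i-1})|\le2L^4\mu_i$. Given $\mathcal H_i$, an $i$-cell containing $x_i$ therefore confines $P_i(x_{i-1})$ to an interval of length $L^5\mu_i$. So each list yields a set $J(\mathcal H_i)$ of measure at most $\rho_i=L^7\mu_i$ that contains $P_i(x_{i-1})$ whenever the list contains $x_i$.

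**The first message.** Fix a possible message $\pi$. Call $y\in Y$ a *hit* if $P_1(\ln y)\in J(y,\pi)$. Condition on the coordinates of $Z_1$ outside $W$ and apply Lemma 6. Since $L^7\le2^m$, we have $\rho_1\le2^{-140m}$. The probability of at least $d/10$ hits is at most

$$2^d\,2^{10md}\,\rho_1^{d/10}\,(L^2)^d\le2^{-2md}.$$

As $md=\Theta(B)$, we may assume $\Delta\le md$. By a union bound, with probability $1-o(1)$ no message has $d/10$ hits. Since $Z_0$ is uniform in $Y$ and independent of Alice's input, $\varepsilon_1\le1/10+o(1)$.

**Later messages.** Let $i\ge2$ and condition on $\mathcal G=(\mathcal H_{i-1},\Pi_i)$. By the rectangle property of protocols, the players' remaining inputs are independent given $\mathcal H_{i-1}$, and also given $\mathcal G$. In particular, $Z_{i-1}$ and $Z_i$ are independent. Message $\Pi_i$ comes from the owner of $Z_i$, so it does not change the distribution of $Z_{i-1}$.

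By Bayes' rule, the conditional density of $Z_i$ is at most

$$D=1/\mathbf P[\text{the observed }\Pi_1,\dots,\Pi_i\mid Z_0,\dots,Z_{i-2}],$$

and $\mathbf ED\le2^\Delta$.

Call an $(i-1)$-cell *heavy* if it contains $x_{i-1}$ with conditional probability above $L^{-2}$, and *light* otherwise. The heavy cells form a list of at most $L^2$ cells determined by $\mathcal H_{i-1}$. Overall, they contain $x_{i-1}$ with probability at most $\varepsilon_{i-1}$.

Call $Z_{i-1}$ *good* if $x_{i-1}$ is in a light cell and $P_i(x_{i-1})\in J(\mathcal G,Z_{i-1})$. Let $\phi(Z_i)$ be the probability of this given $\mathcal G$ and $Z_i$, and let $\bar\phi$ be its mean given $\mathcal G$.

Draw $\nu=\lfloor s_i/(9s_{i-1})\rfloor\le L$ independent copies of $Z_{i-1}$, keeping a single $Z_i$. Let $A$ be the event that all copies are good and their cells are distinct and nonadjacent. Each copy excludes at most three light cells for the later ones. By Jensen's inequality,

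$$\mathbf P[A\mid\mathcal G]\ge\mathbf E\big[(\phi(Z_i)-3\nu/L^2)_+^\nu\mid\mathcal G\big]\ge(\bar\phi-3/L)_+^\nu .$$

For an upper bound, fix copies whose values $\xi_1,\dots,\xi_\nu$ of $x_{i-1}$ are at least $\eta=\mu_{i-1}^2$ apart. The coordinates of $Z_i$ at the weights $j32^\ell$, $j\in1..\nu$, enter the values $P_i(\xi_a)$ through the matrix $(z(\xi_a)^j)$. Its determinant has magnitude at least

$$5^{-\nu}(\eta/5)^{\nu(\nu-1)/2}\ge(\eta/5)^{\nu^2}.$$

Each value must fall in a fixed set of measure at most $\rho_i$. Therefore $\mathbf P[A\mid\mathcal G]\le D\rho_i^\nu(5/\eta)^{\nu^2}$.

Compare the two bounds, take $\nu$-th roots, and average over $\mathcal G$. Since $\mathbf ED^{1/\nu}\le2^{\Delta/\nu}$,

$$\varepsilon_i\le\varepsilon_{i-1}+3/L+2^{\Delta/\nu}\rho_i(5/\eta)^\nu .$$

Now $5/\eta\le2^{0.3s_{i-1}}$ gives $(5/\eta)^\nu\le2^{s_i/30}$. Also $\nu\ge s_i/(10s_{i-1})$ gives $\Delta/\nu\le s_i/30$, provided $\gamma\le1/300$. The last term is thus at most $L^72^{-s_i/30}\le1/L$.

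Finally, $r=O(\log\log L)$, so $\varepsilon_r\le\varepsilon_1+4r/L\le1/10+o(1)$. This is the desired contradiction. ∎

**Corollary 10.** *For $U=n^\kappa$, worst-case $k$, error at most $1/3$ and unrestricted local computation, $(1+o(1))\log\log\log n$ sweeps suffice for unordered sampling with messages of $\log n\,(\log\log n)^{O(1)}$ bits. With any message length of this form, $(1-o(1))\log\log\log n$ sweeps are necessary.*

*Proof.* For a constant $c\ge0$, take the largest $r$ with $q\ge\log^{c+2}L$. Then $2^r=\Theta(\log L/\log\log L)$ and $q\le\log^{3c+6}L$. Theorem 8(a) gives the upper bound. Theorem 8(b) rules out $r$ sweeps with messages of $O(L\log^cL)$ bits. ∎

## 7 Conclusions

With shared randomness and a known weight range, a short histogram makes all exponential keys public. Weighted permutations, reservoir samples and window samples then need only one prefix sum per batch. In the parameter range of Theorem 7, further interaction cannot asymptotically reduce the volume for permutations. For unordered samples it can, at the rate given by Theorem 8.

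Our results are asymptotic, and we have not implemented the algorithms. It would be useful to measure when the saved latency of Algorithm 1 outweighs its local work. It also remains open to implement the first sweep of Section 6.1 with little local computation.
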